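\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Rotation of a leading eigenspace under Gaussian noise:\\ a sharp asymptotic bound at every rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the worst direction of a leading eigenspace can turn when a GOE matrix of variance $t/N$ is added to a bounded symmetric $N\times N$ matrix $A$. If the eigenspace is cut at a point $\omega$ that stays away from the spectrum, we prove that the largest principal angle satisfies $\sin^2\theta\le \frac tN\Tr(A-\omega)^{-2}+o(1)$ as $N\to\infty$, whatever the dimension of the eigenspace. A single spike shows that the constant $1$ is optimal. The proof rests on an exact quadratic identity for the two spectral projections, and also gives a sharp bound for Gaussian sample covariance matrices. When the spectrum of $A$ converges without outliers and the eigenspace is an isolated macroscopic band, we compute the overlap distance of Allez and Bouchaud exactly until the gap closes. After that time, if the eigenbasis of $A$ is uniformly random, the largest angle tends to $\pi/2$ for every estimator.
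\end{abstract}

\section{Introduction}

Let $M(t)=A+H(t)$, where $A$ is a symmetric matrix and $H$ is a symmetric Brownian motion. The mean overlaps between the eigenvectors of $M(t)$ and those of $A$ were computed in large dimension by Allez and Bouchaud \cite{AB14}, after the work of Ledoit and P\'ech\'e \cite{LP} on covariance matrices. To compare whole eigenspaces, they use the singular values of the matrix of overlaps, which they study to first order in $t$ \cite{AB12,AB14}.

We are interested in the smallest of these singular values. According to the perturbative formula of \cite{AB14}, a single level placed at a point $\omega$ would lose the weight
\begin{equation}\label{loss}
\frac tN\sum_{i=1}^N\frac1{(a_i-\omega)^2}
\end{equation}
to the levels $a_i$ of $A$. For an isolated spike, this first order expression is known to be asymptotically exact as long as it is less than $1$ \cite{BGN,Cap,ABB}. Now consider all the eigenvectors above $\omega$ together. They may span a space of dimension proportional to $N$, and the worst direction in it is chosen after the noise is known. Can that direction lose more than \eqref{loss}?

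We show that asymptotically it cannot, provided $A$ is bounded and $\omega$ stays away from its spectrum. We have not found this question in the literature. The deterministic bounds of Davis and Kahan \cite{DK} use only the norm of the noise and the width of the gap. Their refinements for random noise, such as \cite{OVW,LWW}, are designed for signals of low rank and do not have sharp constants. For signals of extensive rank, the spectrum and the mean overlaps are studied in \cite{LMG,ext}, but mean overlaps do not control the worst direction.

Section \ref{def} fixes the model, and Section \ref{finite} derives a loop equation at finite $N$. The main result, Theorem \ref{main}, is stated and discussed in Section \ref{large} and proved in Section \ref{proof}. Section \ref{bernoulli} treats an example in which the largest angle is explicit. In Section \ref{stability} we compute the overlap distance of an isolated band at finite $t$, and show that our bound becomes trivial only when all estimators fail. Section \ref{cov} deals with Gaussian sample covariance matrices.

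\section{Model and notations}\label{def}

Let $A=A_N$ be a deterministic real symmetric matrix with eigenvalues $a_1\le\dots\le a_N$ and empirical spectral measure $\mu_0^N$. Let $H(t)$ be a symmetric Brownian motion, whose entries have variance $t/N$ off the diagonal and $2t/N$ on it. We put $M(t)=A+H(t)$ and $\tr=\frac1N\Tr$.

For $1\le P<N$, let $V_0$ and $V_t$ be spanned by the eigenvectors $\phi_j$ of $A$ and $\psi_i^t$ of $M(t)$ that belong to the $P$ largest eigenvalues. Let $\Pi_0$ and $\Pi_t$ be the orthogonal projections on these spaces. The singular values $s_1\ge\dots\ge s_P$ of the $P\times P$ matrix $G_t=(\langle\psi_i^t|\phi_j\rangle)$ are the cosines of the principal angles. The largest angle $\theta$ and the overlap distance of \cite{AB12,AB14} are given by
\[
\sin^2\theta=1-s_P^2=\|\Pi_0-\Pi_t\|^2,\qquad D(V_0,V_t)=-\frac1P\sum_{k=1}^P\ln s_k .
\]

The main theorem needs only the following assumption, in which $P$ and $\omega$ may depend on $N$ in any way.

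\begin{hypothesis}\label{H1}
There is a constant $C$ such that $\|A\|\le C$ and
\[a_{N-P}+1/C\le\omega\le a_{N-P+1}-1/C .\]
\end{hypothesis}

When we want limits, we assume more.

\begin{hypothesis}\label{H2}
The measures $\mu_0^N$ converge weakly to a compactly supported $\mu_0$, and $\max_i\operatorname{dist}(a_i,\supp\mu_0)\to0$. The integer $P$ counts the $a_i$ above a fixed point $\gamma\notin\supp\mu_0$. The restrictions $\mu_0^+$ and $\mu_0^-$ of $\mu_0$ to $(\gamma,\infty)$ and $(-\infty,\gamma)$ are both nonzero.
\end{hypothesis}

In that case $\Gamma$ denotes the component of $\R\setminus\supp\mu_0$ containing $\gamma$, and we define $t_*$ by
\begin{equation}\label{tstar}
\frac1{t_*}=\inf_{\omega\in\Gamma}\int\frac{\mu_0(d\xi)}{(\xi-\omega)^2}.
\end{equation}

\section{A loop equation in finite dimension $N$}\label{finite}

Consider noncommutative polynomials in four letters $a,p,b,q$. Let $\delta$ be the derivation, with values in their tensor square, defined by
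\[
\delta a=\delta p=0,\qquad \delta b=1\otimes b-b\otimes1,\qquad \delta q=1\otimes q-q\otimes 1,
\]
with the convention $X(U\otimes V)Y=XU\otimes VY$. This is, up to sign, Voiculescu's liberation derivation \cite{Vo99}. The next lemma is the usual loop equation on the orthogonal group (see \cite{CGM}), in a form that holds for typical samples without any concentration assumption.

\begin{lemma}\label{loop}
Let $A,\Pi,M,\widehat\Pi$ be real symmetric matrices of norm at most $C$, and let $1/C\le t\le C$. Let $O$ have density proportional to $\exp(\frac N{2t}\Tr OAO^TM)$ with respect to Haar measure on the orthogonal group. For a real polynomial $\Phi$, evaluate
\[
\mathcal D_\Phi=\tr(\Phi\,[a,b])-t\,(\tr\otimes\tr)(\delta\Phi)
\]
at $(a,p,b,q)=(A,\Pi,O^TMO,O^T\widehat\Pi O)$. Then $\E[\mathcal D_\Phi^2]\le C'/N$, where $C'$ depends only on $C$ and $\Phi$.
\end{lemma}

\begin{proof}
For an antisymmetric matrix $K$, let $\partial_K$ be the derivative along $O\mapsto Oe^{-\eps K}$. If $\delta\Phi=\sum U\otimes V$, then $\partial_K\Phi=\sum UKV$. For $K_{ij}=E_{ij}-E_{ji}$, the logarithmic derivative of the density is $-\frac Nt[a,b]_{ji}$, and
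\[
\sum_{i,j}\partial_{K_{ij}}\Phi_{ij}=\sum\big(\Tr U\Tr V-\Tr UV^T\big).
\]
Integrate $\partial_{K_{ij}}(\Phi_{ij}\mathcal D_\Phi)$ by parts and sum over $i,j$. This gives
\[
\frac{N^2}t\,\E[\mathcal D_\Phi^2]=\E\Big[\partial_K\mathcal D_\Phi\big|_{K=\Phi-\Phi^T}-\mathcal D_\Phi\sum\Tr UV^T\Big].
\]
Since $\mathcal D_\Phi=O(1)$ and $\partial_K\mathcal D_\Phi=O(\|K\|)$, the right side is $O(N)$.
\end{proof}

Let $a,b$ be self-adjoint elements and $p,q$ be projections in a von Neumann algebra with a faithful normal tracial state $\tau$. We call $(a,p,b,q)$ \emph{$t$-admissible} if every word in these elements has a real trace and
\begin{equation}\label{SD}
\tau(\Phi\,[a,b])=t\,(\tau\otimes\tau)(\delta\Phi)\qquad\text{for all polynomials }\Phi .
\end{equation}
The first condition says that reversing a word does not change its trace. Admissibility is preserved when real constants are added to $a$ and $b$.

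\begin{lemma}\label{extract}
Let $A$ be deterministic and bounded in $N$, and let $\Pi$ be a deterministic real projection. Let $O$ be Haar distributed and independent of $H$, and put $M=OAO^T+H(t)$. Let $\widehat\Pi$ be a real orthogonal projection that is a function of $M$ and of independent randomness. If the events $\Omega_N$ satisfy $\limsup\mathbb P(\Omega_N)>0$, then there are a subsequence and outcomes in $\Omega_N$ along which $(OAO^T,O\Pi O^T,M,\widehat\Pi)$ converges in moments to a $t$-admissible quadruple. Moments that converge in probability to constants keep their limits.
\end{lemma}

\begin{proof}
By Bayes' formula, the law of $O$ given $(M,\widehat\Pi)$ is that of Lemma \ref{loop}. The norm of $M$ is bounded with probability tending to $1$, so $\mathcal D_\Phi\to0$ in probability for each of the countably many monomials $\Phi$. A diagonal argument gives outcomes in $\Omega_N$ along which $\|M\|$ is bounded and all the stated convergences in probability become ordinary convergences. Along a further subsequence all moments converge. The GNS construction for the limiting trace provides the quadruple.
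\end{proof}

\section{The largest angle in the large $N$ limit}\label{large}

We first recall the limiting model. For any compactly supported probability measure $\mu_0$, put
\[
h_t(x)=x+t\int\frac{\mu_0(d\xi)}{x-\xi},\qquad \kappa_t(x)=t\int\frac{\mu_0(d\xi)}{|x-\xi|^2}.
\]
On $\mathcal H=\bigoplus_{n\ge1}L^2(\mu_0)^{\otimes n}$, let $a$ be multiplication by the first variable, and let $\ell\psi=\ind\otimes\psi$. Then $\ell^*f(a)\ell=\int f\,d\mu_0$. In the vector state $\tau$ given by $\ind\in L^2(\mu_0)$, the operator $\ell$ is $*$-free from $a$, and $\sigma=\ell+\ell^*$ is a standard semicircular element \cite{Sh}. On the von Neumann algebra generated by $a$ and $\sigma$, the state $\tau$ is a trace, and it is faithful because $\ind$ is cyclic. We write
\[b_t=a+\sqrt t\,\sigma\]
and denote the law of $b_t$ by $\mu_t$. If $A$ is bounded and $\mu_0^N\to\mu_0$, then $(A,M(t))$ converges almost surely in moments to $(a,b_t)$ \cite[Section 5.4]{AGZ}. We shall use two further results.

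\begin{proposition}[Biane \cite{Bi97,Bi98}]\label{biane}
The map $h_t$ is a conformal bijection from $\{\Im x>0,\ \kappa_t(x)<1\}$ onto the upper half plane. If $\omega_t$ is its inverse, extended by reflection to the lower half plane, then for bounded $f$ and nonreal $y$,
\[
\tau\big(f(a)(y-b_t)^{-1}\big)=\int\frac{f(\xi)\,\mu_0(d\xi)}{\omega_t(y)-\xi}.
\]
\end{proposition}

\begin{proposition}[Fan, Sun and Wang {\cite[Section 4.2]{FSW}}]\label{strong}
Let $Y$ be a fixed number of deterministic $N\times N$ matrices of bounded norm, and let $\sigma$ be a standard semicircular element free from them. For each self-adjoint polynomial $\Psi$ and each $\eps>0$, almost surely for large $N$, the spectrum of $\Psi(H(t),Y)$ lies within $\eps$ of that of $\Psi(\sqrt t\,\sigma,Y)$.
\end{proposition}

Here is the answer to our question.

\begin{theorem}\label{main}
Fix $t>0$ and assume Hypothesis \ref{H1}. Then almost surely, as $N\to\infty$,
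\begin{equation}\label{bound}
\|\Pi_0-\Pi_t\|^2\le\frac tN\sum_{i=1}^N\frac1{(a_i-\omega)^2}+o(1).
\end{equation}
In particular, under Hypothesis \ref{H2}, $\ \liminf s_P^2\ge1-t/t_*$ almost surely.
\end{theorem}

The constant $1$ cannot be lowered. Take $A=\lambda\,\phi\phi^T$ with $\|\phi\|=1$, $P=1$ and $\lambda>\sqrt t$. The left side of \eqref{bound} tends to $t/\lambda^2$ \cite{BGN}. The right side tends to $t/\omega^2$, and $\omega$ can be taken arbitrarily close to $\lambda$. So the bound is optimal for every value of \eqref{loss} in $(0,1)$.

If the gap has width $d$, its midpoint gives $\sin\theta\le\|H(t)\|/d+o(1)$, since $\|H(t)\|\to2\sqrt t$. Even this crude consequence improves on the deterministic estimate $\sin2\theta\le2\|H(t)\|/d$ of \cite{DK}, which stops at $\|H(t)\|=d/2$. The gain is much larger when few eigenvalues lie near the gap.

Under Hypothesis \ref{H2}, the gap of $\mu_t$ that comes from $\Gamma$ is the image under $h_t$ of the interval $\{\omega\in\Gamma:\kappa_t(\omega)<1\}$ \cite{Bi97}. Thus $t_*$ is the time at which this gap closes. For $y=h_t(\omega)$ in the gap, differentiating \eqref{realsub} below with $f=1$ gives $t\int(\lambda-y)^{-2}\mu_t(d\lambda)=\kappa_t(\omega)/(1-\kappa_t(\omega))$. The theorem can therefore be expressed through the observed spectrum alone:
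\[
\limsup_{N\to\infty}\ \tan^2\theta\le t\int\frac{\mu_t(d\lambda)}{(\lambda-y)^2}.
\]

Finally, for the eigenvalues lying between two points $\omega_-<\omega_+$ as in Hypothesis \ref{H1}, a vector can lose weight only upwards or downwards. Hence $\sin^2\theta$ is at most the sum of the two bounds \eqref{bound}. We do not claim that this sum is optimal.

\section{Proof of Theorem \ref{main}}\label{proof}

For two projections $p,q$, write $p_1=p$, $p_2=1-p$, $q_1=q$, $q_2=1-q$ and $Z=(p-q)^2$. The operator $Z$ commutes with $p$ and $q$. It satisfies $p_iq_ip_i=p_i(1-Z)$ and $q_ip_iq_i=q_i(1-Z)$.

The mean overlaps of \cite{AB14} are encoded in $1-t\,\tau((y-b)^{-1}(x-a)^{-1})$. In the two-matrix model, Eynard and Orantin \cite{EO} expressed all mixed traces of resolvents through this function. The following lemma gives one closed relation between it and the resolvent of $Z$.

\begin{lemma}\label{identity}
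Let $(a,p,b,q)$ be $t$-admissible. For $x\notin\spec a$, $y\notin\spec b$ and $w\notin\spec Z$, put $R=(x-a)^{-1}$, $S=(y-b)^{-1}$ and
\[
m_{ij}=t\,\tau\big(SR\,p_i(w-Z)^{-1}q_j\big).
\]
Then
\begin{equation}\label{key}
w(1-m_{11})(1-m_{22})+(1-w)(1+m_{12})(1+m_{21})=1-t\,\tau(SR).
\end{equation}
\end{lemma}

\begin{proof}
The three resolvent sets are connected, so we may assume that $x$, $y$ and $w=\alpha^2$ are large. Then \eqref{SD} extends, by Neumann series, to
\[
\Phi=SR\,\Xi\,RS,\qquad \Xi=p_1Xp_2,\qquad X=(\alpha+p-q)^{-1}.
\]
Put $L(U)=t\,\tau(SRU)$, $L'(U)=t\,\tau(URS)$ and $L_{ij}=L(p_iXq_j)$. The value of $L'$ on a word equals that of $L$ on the reversed word.

Since $RS[a,b]SR=R[a,S]R=[R,S]$, we have
\[
t\,\tau(\Phi[a,b])=L'(\Xi)-L(\Xi)=L(p_2Xp_1-p_1Xp_2)=L(Xp-pX).
\]
Using $Xp=1-\alpha X+Xq$, this becomes
\begin{equation}\label{left}
t\,\tau(\Phi[a,b])=L(1)-\alpha\sum_{i,j}L_{ij}+L_{21}-L_{12}.
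\end{equation}

Next, $\delta S=1\otimes S-S\otimes1$. With $U=R\Xi R$, the two factors $S$ contribute
\[1\otimes SUS-S\otimes US+SU\otimes S-SUS\otimes1\]
to $\delta\Phi$, and $\tau\otimes\tau$ vanishes on this element. Moreover $\delta R=0$ and $\delta X=X(q_2\otimes q_1-q_1\otimes q_2)X$. Therefore
\begin{equation}\label{right}
t^2(\tau\otimes\tau)(\delta\Phi)=(L\otimes L')(\delta\Xi)=L_{12}L_{21}-L_{11}L_{22}.
\end{equation}
The equality of \eqref{left} and \eqref{right} can be written
\[
1-L(1)=(\alpha-L_{11})(\alpha-L_{22})+(1-\alpha-L_{12})(1+\alpha+L_{21}).
\]
Finally $X=(\alpha-p+q)(w-Z)^{-1}$, so that $L_{ii}=\alpha m_{ii}$, $L_{12}=(\alpha-1)m_{12}$ and $L_{21}=(\alpha+1)m_{21}$. This gives \eqref{key}.
\end{proof}

When $p$ and $q$ are spectral projections of half lines, the four functions $m_{ij}$ are Fourier transforms of functions carried by the four quadrants of the plane. Thus \eqref{key} becomes a closed nonlinear Wiener--Hopf equation. We control it through positivity and total mass, in the manner of Chandrasekhar's $H$-equation \cite{Ch}.

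\begin{proposition}\label{abstract}
Let $a$ and $b_t$, $0\le t\le T$, be invertible bounded self-adjoint operators on a Hilbert space with a vector state $\tau$, with $b_t$ norm continuous in $t$. Put $p=\ind(a>0)$ and $q_t=\ind(b_t>0)$. Assume that $q_0=p$ and that, for each $t>0$, the quadruple $(a,p,b_t,q_t)$ is $t$-admissible for $\tau$ in the von Neumann algebra that it generates. Then
\[
\|p-q_T\|^2\le\bar\kappa:=\max_{0\le t\le T}\ t\,\tau(b_t^{-1}a^{-1}).
\]
\end{proposition}

\begin{proof}
We may assume $\bar\kappa<1$. Fix $w\in(\bar\kappa,1)$ and put $\alpha=\sqrt w$, $\beta=\sqrt{1-w}$ and $\rho=\bar\kappa/w<1$. The projection $q_t$ is norm continuous. Suppose that $\|p-q_t\|^2$ reaches the value $w$, for the first time at $t_1\le T$. We shall obtain a contradiction. From now on $t<t_1$ and we drop the index $t$, so that $q_1,q_2$ again mean $q,1-q$.

\smallskip\noindent{\it Step 1: a convolution equation.}
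Let $\chi_1=1$, $\chi_2=-1$, and let $Q_{ij}=\{(u,v):\chi_iu>0,\ \chi_jv>0\}$. For $z\notin\spec Z$, define on $Q_{ij}$
\[
f^z_{ij}(u,v)=t\,\tau\big(e^{-ua}p_i(z-Z)^{-1}q_je^{-vb}\big),\qquad
k(u,v)=\chi_i\chi_j\,t\,\tau\big(e^{-ua}p_iq_je^{-vb}\big),
\]
and set $f^z_{ij}=0$ outside $Q_{ij}$. These functions decay exponentially, and they are real when $z$ is real. On $Q_{11}\cup Q_{22}$ we have $k\ge0$, because the trace of a product of two positive operators is nonnegative.

For $x=\mathrm i\xi$ we have $Rp_i=-\chi_i\int_{\chi_iu>0}e^{\mathrm i\xi u}e^{-ua}p_i\,du$, and there is a similar formula for $q_jS$. So on the imaginary axes $\chi_i\chi_jm_{ij}$ is the Fourier transform of $f_{ij}$, and $t\,\tau(SR)$ is that of $k$. By \eqref{key}, the functions $f_{ij}=f_{ij}^z$ satisfy
\begin{equation}\label{conv}
z(f_{11}+f_{22}-f_{11}*f_{22})+(1-z)(f_{12}+f_{21}-f_{12}*f_{21})=k
\end{equation}
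in $L^1(\R^2)$. Also $\kappa:=\int k=t\,\tau(b^{-1}a^{-1})\le\bar\kappa$.

Both $z=1$ and $z=w$ are allowed. Put
\[
e_i=f^1_{ii},\qquad d_i=\alpha f^w_{ii}-e_i\quad(i=1,2),\qquad d_3=\beta f^w_{12},\qquad d_4=\beta f^w_{21}.
\]
Equation \eqref{conv} at these two values gives
\begin{align}
e_1+e_2&=k+e_1*e_2,\label{eqe}\\
\alpha(d_1+d_2)+\beta(d_3+d_4)&=(1-\alpha)(e_1+e_2)+d_1*e_2+e_1*d_2\notag\\
&\qquad+d_1*d_2+d_3*d_4.\label{eqd}
\end{align}

\smallskip\noindent{\it Step 2: an a priori bound.}
Norms of functions are $L^1$ norms. Put $n_i=\|e_i\|+\|d_i\|$ for $i=1,2$, and $n_i=\|d_i\|$ for $i=3,4$. We claim that
\begin{equation}\label{boot}
n_1,n_2<\alpha,\quad n_3,n_4<\beta\qquad\Longrightarrow\qquad n_1,n_2\le\rho\alpha,\quad n_3,n_4\le\rho\beta .
\end{equation}

Assume the inequalities on the left. Negative parts satisfy $\|(f*g)^-\|\le\|f^-\|\|g\|+\|f\|\|g^-\|$. Restricting \eqref{eqe} to $Q_{11}\cup Q_{22}$ therefore gives
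\[
\|e_1^-\|+\|e_2^-\|\le\|e_2\|\|e_1^-\|+\|e_1\|\|e_2^-\|.
\]
Since $\|e_i\|<1$, we get $e_1,e_2\ge0$. The $d_i$ live on different quadrants, so \eqref{eqd} now gives
\[
\alpha\big(\|d_1^-\|+\|d_2^-\|\big)+\beta\big(\|d_3^-\|+\|d_4^-\|\big)
\le n_2\|d_1^-\|+n_1\|d_2^-\|+n_4\|d_3^-\|+n_3\|d_4^-\|.
\]
Hence all the $d_i$ are nonnegative.

The norms are now integrals. Integrating \eqref{conv} at $z=1$ and at $z=w$ yields
\[
1-\kappa=(1-\|e_1\|)(1-\|e_2\|)=(\alpha-n_1)(\alpha-n_2)+(\beta-n_3)(\beta-n_4).
\]
The last product is at most $\beta^2$. Hence $(\alpha-n_1)(\alpha-n_2)\ge\alpha^2-\bar\kappa=\alpha^2(1-\rho)$. Each factor lies in $(0,\alpha]$, so $n_1,n_2\le\rho\alpha$.

In the other direction, $\alpha-n_i\le\alpha(1-\|e_i\|)$, so $(\alpha-n_1)(\alpha-n_2)\le\alpha^2(1-\kappa)$. Hence $(\beta-n_3)(\beta-n_4)\ge\beta^2(1-\kappa)$, and $n_3,n_4\le\kappa\beta\le\rho\beta$. This proves \eqref{boot}.

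The $n_i$ are continuous in $t\in[0,t_1)$ and vanish at $t=0$. So the conclusion of \eqref{boot} holds on this whole interval. In particular
\begin{equation}\label{apriori}
\|f^w_{ij}\|\le\rho\qquad\text{for all }i,j\text{ and all }t<t_1 .
\end{equation}

\smallskip\noindent{\it Step 3: the spectrum of $Z$ stays away from $w$.}
Regard the left side of \eqref{conv} as a polynomial map of $z\in\C$ and $f\in L^1(\R^2;\C)$, where $f_{ij}=f\ind_{Q_{ij}}$. This map does not depend on $t$. Put $f^z=\sum f^z_{ij}$. The derivative in $f$ at $(w,f^w)$ is $\Lambda-B$, where
\[\Lambda g=w(g_{11}+g_{22})+(1-w)(g_{12}+g_{21}),\]
and where $\|Bg\|\le\rho\|\Lambda g\|$ by \eqref{apriori}. It is invertible, and its inverse has norm at most $[(1-\rho)\min(w,1-w)]^{-1}$. Moreover $\|f^w\|\le4$.

The holomorphic implicit function theorem gives a radius $r>0$, \emph{independent of $t$}, and a solution of \eqref{conv} that is holomorphic on the disc $|z-w|<r$ and equals $f^w$ at $w$. By local uniqueness it equals $f^z$ near $w$. It then equals $f^z$ on the disc minus $\spec Z$, which is connected. So each $f^z_{ii}$ extends holomorphically to the whole disc.

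Let $J=(w-r,w+r)$, and let $\varphi$ be a bounded probability density with compact support in $Q_{ii}$. Then $t^{-1}\int\varphi f^z_{ii}$ is the Cauchy transform of the measure
\[
E\longmapsto\tau\big(Y_\varphi\,p_i\ind_E(Z)q_i\big),\qquad Y_\varphi=\iint\varphi(u,v)\,e^{-vb}e^{-ua}\,du\,dv .
\]
By Stieltjes inversion, this measure vanishes on $J$. As the support of $\varphi$ shrinks to the origin, $Y_\varphi\to1$ in norm. Hence
\[
0=\tau\big(p_i\ind_J(Z)q_i\big)=\tau\big(p_i(1-Z)\ind_J(Z)\big).
\]
Sum over $i$. Since $\|Z\|<1$ and $\tau$ is faithful, $\ind_J(Z)=0$. Thus $\|Z\|\le w-r$ for all $0<t<t_1$, whereas $\|Z\|\to w$ as $t\uparrow t_1$. This is the contradiction.

We conclude that $\|p-q_T\|^2<w$, and let $w\downarrow\bar\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider first the model of Section \ref{large}, for an arbitrary $\mu_0$ and a real $\omega\notin\supp\mu_0$ with $\kappa_t(\omega)<1$. Put $K=\sqrt t\,(\omega-a)^{-1}\ell$, so that $K^*K=\kappa_t(\omega)$. Expanding the product verifies the factorization
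\begin{equation}\label{factor}
h_t(\omega)-b_t=(1-K^*)(\omega-a)(1-K),
\end{equation}
a device due to Haagerup and Lehner \cite{Ha,Le}. So $h_t(\omega)-b_t$ is invertible. Since $K^*$ vanishes on $L^2(\mu_0)$, we also obtain
\begin{equation}\label{realsub}
\tau\big(f(a)(h_t(\omega)-b_t)^{-1}\big)=\int\frac{f(\xi)\,\mu_0(d\xi)}{\omega-\xi}.
\end{equation}

Put $p=\ind(a>\omega)$ and $q=\ind(b_t>h_t(\omega))$. The quadruple $(a,p,b_t,q)$ is $t$-admissible. To see this, apply Lemma \ref{extract} to any bounded matrices whose spectral measures tend to $\mu_0$, with $\Pi=\ind(A>\omega)$ and $\widehat\Pi=\ind(M>h_t(\omega))$. The joint moments converge to those of $(a,p,b_t,q)$, because the cut points are not atoms.

The same is true at every time $u\in(0,t]$. Apply Proposition \ref{abstract} to $a-\omega$ and $b_u-h_u(\omega)$. By \eqref{realsub}, the quantity maximized there is $\kappa_u(\omega)$. Hence
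\begin{equation}\label{free}
\|p-q\|^2\le\kappa_t(\omega).
\end{equation}

Now take $\mu_0=\mu_0^N$, so that $\kappa_t(\omega)$ is the sum \eqref{loss}. Fix $\eps>0$. It suffices to consider those $N$ with $\kappa_t(\omega)\le1-\eps$, since for the others \eqref{bound} holds with error $\eps$. Put $y=h_t(\omega)$. By \eqref{factor} and Hypothesis \ref{H1}, the spectrum of $b_t-y$ lies in a compact subset of $\R\setminus\{0\}$ that does not depend on $N$. By Proposition \ref{strong}, the spectrum of $M(t)-y$ eventually lies in a slightly larger such set.

Approximate $\ind_{(0,\infty)}$ uniformly on this set by a polynomial $\pi$. Apply Proposition \ref{strong} to $\Pi_0-\pi(A-y+H(t))$, with $Y=(\Pi_0,A-y)$. This gives, almost surely,
\begin{equation}\label{transfer}
\|\Pi_0-\ind(M(t)>y)\|\le\|p-q\|+o(1).
\end{equation}
The left side is eventually less than $1$, so the two projections have the same rank. Thus $\ind(M(t)>y)=\Pi_t$, and \eqref{free} gives \eqref{bound}.

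Under Hypothesis \ref{H2}, each fixed $\omega\in\Gamma$ satisfies Hypothesis \ref{H1} for large $N$. Optimizing over $\omega$ gives the last statement.
\end{proof}

\section{Initial Bernoulli distribution}\label{bernoulli}

Suppose that $N=2P$ and that $A$ has the eigenvalues $1$ and $-1$, each with multiplicity $P$. Then $t_*=1$, and \eqref{key} can be solved.

\begin{proposition}
In this case, for $0<t<1$, $\ s_P\to(1-t)^{1/4}$ almost surely.
\end{proposition}

\begin{proof}
Take $\omega=0$. Then $h_t(0)=0$, $a=2p-1$ and $q=\ind(b_t>0)$. Define a positive measure $\nu$ by $\int f\,d\nu=t\,\tau(b_t^{-1}qf(Z))$. Let $w_*$ be its mass and let $g(w)=\int(w-\lambda)^{-1}\nu(d\lambda)$.

At $x=y=0$ we have $SR=b_t^{-1}a$. The symmetry $(a,\sigma)\mapsto(-a,-\sigma)$ exchanges the indices $1$ and $2$. Using $qp_1q=q(1-Z)$ and $qp_2q=qZ$, we find
\[
m_{11}=m_{22}=w_*+(1-w)g,\qquad m_{12}=m_{21}=w_*-wg .
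\]
After expansion, \eqref{key} reads
\[
(1-w_*)^2+(1-w)\,(wg^2-4wg+4w_*)=1-t .
\]
The value $w=1$ is allowed by \eqref{free}, and gives $(1-w_*)^2=1-t$. It follows that $g(w)=2-2\sqrt{1-w_*/w}$, so $\supp\nu=[0,w_*]$.

On the range of $q$, the operator $b_t^{-1}$ is positive and invertible. Hence $\supp\nu$ is the spectrum of $Z$ on this range, and by symmetry it is $\spec Z$. In particular $w_*\le1$, so $\|Z\|=w_*=1-\sqrt{1-t}$. Finally $\|\Pi_0-\Pi_t\|^2\to\|Z\|$: the upper bound is \eqref{transfer}, and the lower bound follows from the convergence of moments.
\end{proof}

So $s_P$ vanishes at $t_*$ with exponent $1/4$ in this example, against $1/2$ for a spike.

\section{Eigenspace stability before and after the gap closes}\label{stability}

The paper \cite{AB14} ends by asking for $D$ outside the perturbative regime. We answer this for a leading band isolated by a gap. The case of a window cut inside the bulk with a margin, which is the setting there, is not treated here.

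For $t<t_*$, let $\mu_t^+$ and $\mu_t^-$ be the parts of $\mu_t$ above and below the gap.

\begin{theorem}\label{det}
Under Hypothesis \ref{H2}, for $0<t<t_*$, almost surely
\[
D(V_0,V_t)\longrightarrow\frac1{2\mu_0^+(\R)}\int_0^t du\iint\frac{\mu_u^+(dx)\,\mu_u^-(dy)}{(x-y)^2}.
\]
\end{theorem}

In other words, the first order rate found in \cite{AB12} is exact at each time, once it is evaluated on the current spectrum.

\begin{proof}
Fix $\omega\in\Gamma$ with $\kappa_t(\omega)<1$, and let $p,q$ be as in \eqref{free}. Put $\Delta(t)=\tau\ln(pqp+1-p)$. By Theorem \ref{main}, $s_P$ stays away from $0$. So convergence of moments gives $D\to-\Delta(t)/(2\mu_0^+(\R))$. Since $\Delta$ is continuous and $\Delta(0)=0$, it remains to compute $\Delta'$.

Let $Y$ be the inverse of $pqp$ on the range of $p$, extended by zero. Write $S=(y-b_t)^{-1}$ and $S'=(y'-b_t)^{-1}$. Let $\oint$ denote $\frac1{2\pi\mathrm i}$ times the integral on a contour that encloses $\supp\mu_t^+$ but not $\supp\mu_t^-$. Then $q=\oint S\,dy$, and
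\[
\Delta'=\tau(Y\dot q)=\frac1{2\sqrt t}\oint\tau(\sigma SYS)\,dy .
\]

We use free integration by parts \cite{Vo98}: $\tau(\sigma\Psi)=\sqrt t\,(\tau\otimes\tau)(\partial\Psi)$, where $\partial$ is the derivation with $\partial a=\partial p=0$ and $\partial b_t=1\otimes1$. By Runge's theorem and Cauchy's formula, it extends from polynomials to expressions built with holomorphic functions of self-adjoint elements. We have $\partial S=S\otimes S$ and $\partial Y=-\oint YS'\otimes S'Y\,dy'$. Therefore
\begin{equation}\label{Dprime}
\Delta'=\oint\tau(S)\,\tau(S^2Y)\,dy-\frac12\oint\!\oint\tau(SS'Y)^2\,dy\,dy' .
\end{equation}

Define a measure $\eta$ by $\int f\,d\eta=\tau(f(b_t)Y)$. The operator $qYq$ is the projection on the range of $qp$. It equals $q$ because $\|p-q\|<1$. Hence $\eta=\mu_t^++\eta^-$, where $\eta^-$ is carried by $\supp\mu_t^-$.

Put $I(\nu,\nu')=\iint(x-y)^{-2}\nu(dx)\nu'(dy)$. In \eqref{Dprime}, only pairs of points separated by the contour contribute. By residues, the first term is $I(\mu_t^+,\eta^-)-I(\mu_t^-,\mu_t^+)$, and the double integral is $2I(\mu_t^+,\eta^-)$. The unknown measure $\eta^-$ cancels, leaving $\Delta'=-I(\mu_t^+,\mu_t^-)$.
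\end{proof}

Lemma \ref{identity} does not require $q$ to commute with $b$. It therefore also constrains estimators that are not spectral projections.

\begin{theorem}\label{converse}
Assume Hypothesis \ref{H2} and $t>t_*$. Let $O$ be Haar distributed and independent of $H$. Let $\widehat\Pi$ be any real orthogonal projection computed from $OAO^T+H(t)$, the eigenvalues of $A$, $t$, and independent randomness. Then
\[\|\widehat\Pi-O\Pi_0O^T\|\longrightarrow1\quad\text{in probability}.\]
In particular $s_P\to0$ in probability. The same holds for every $t>0$ if, instead of $\gamma\notin\supp\mu_0$, the measure $\mu_0$ has a positive continuous density near $\gamma$.
\end{theorem}

\begin{proof}
Suppose not. Lemma \ref{extract} then gives a $t$-admissible quadruple in which $(a,b)$ has the law of $(a,b_t)$, $p=\ind(a>\gamma)$ and $\|p-q\|<1$. Take $w=1$ in \eqref{key} and put $F_i=1-m_{ii}$. By Proposition \ref{biane}, for nonreal $x$ and $y$,
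\begin{equation}\label{split}
F_1(x,y)F_2(x,y)=\frac{h_t(x)-y}{x-\omega_t(y)}.
\end{equation}
The function $F_1$ depends on $x$ only through $(x-a)^{-1}p$, so it extends holomorphically to $x\notin\supp\mu_0^+$. Likewise $F_2$ extends to $x\notin\supp\mu_0^-$. Both tend to $1$ as $y\to\infty$, locally uniformly in $x$.

We have $\Im h_t(x)=(1-\kappa_t(x))\Im x$. So if $x$ and $y$ are in the lower half plane and $h_t(x)=y$, then $\kappa_t(x)<1$ and $x=\omega_t(y)$. The value of \eqref{split} there is $h_t'(x)\ne0$. Thus neither $F_i$ vanishes when both variables are in the lower half plane. By Hurwitz's theorem,
\begin{equation}\label{nozero}
F_1(x_0,y)\neq0\ \text{ if }x_0<\gamma,\qquad F_2(x_0,y)\ne0\ \text{ if }x_0>\gamma,
\end{equation}
whenever $\Im y<0$ or $y=\infty$.

On $\Gamma$ we have $\kappa_t\ge t/t_*>1$. This extends to the endpoints by monotone convergence. In the case of a positive density, put $\Gamma=\{\gamma\}$; then $\kappa_t(\gamma)=\infty$. In both cases, lower semicontinuity gives an open interval $J\supset\overline\Gamma$ and $\eps>0$ such that $\kappa_t>1$ on the rectangle $J+\mathrm i(0,\eps)$. There $\Im h_t(x)<0$, so \eqref{split} vanishes at $y=h_t(x)$. By the identity theorem, one of the functions $F_i(x,h_t(x))$ vanishes on the whole rectangle. We may assume $i=1$, the other case being symmetric.

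We have $\mu_0^-(J)>0$, and $\mu_0$-almost every point $x_0$ satisfies
\[\limsup_{r\downarrow0}\ \mu_0([x_0-r,x_0+r])/r>0.\]
Choose such a point $x_0\in J$ with $x_0<\gamma$. Since
\[
-\Im h_t(x_0+\mathrm ir)\ge\frac t{2r}\,\mu_0([x_0-r,x_0+r])-r,
\]
there is a sequence $r\downarrow0$ along which $h_t(x_0+\mathrm ir)$ tends to some $y_0$ with $\Im y_0<0$ or $y_0=\infty$. Then $F_1(x_0,y_0)=0$, which contradicts \eqref{nozero}.
\end{proof}

The last statement of the theorem gives a reason for the margin used in \cite{AB12,AB14}. When the cut is inside the bulk, no choice of a space of the same dimension retains every direction of $V_0$.

\section{Sample covariance matrices}\label{cov}

Let $A$ be positive definite, and let $X$ be an $N\times n$ matrix of independent standard Gaussian entries. Now take $M=\frac1nA^{1/2}XX^TA^{1/2}$ and $t=N/n$. Define $s_P$ from the leading eigenspaces of $A$ and $M$ as before, and put
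\[
\psi_t(\omega)=\omega+t\omega\int\frac{\xi\,\mu_0^N(d\xi)}{\omega-\xi},
\qquad\text{so that}\qquad
\psi_t'(\omega)=1-t\int\frac{\xi^2\,\mu_0^N(d\xi)}{(\omega-\xi)^2}.
\]

\begin{theorem}\label{covariance}
Assume Hypothesis \ref{H1}, together with $a_1\ge1/C$, $1/C\le t\le C$ and $\psi_t'(\omega)\ge1/C$. Then almost surely
\[
s_P^2\ge\frac{\omega\,\psi_t'(\omega)}{\psi_t(\omega)}-o(1).
\]
\end{theorem}

For the identity plus one spike, the limit of the right side tends to Paul's exact overlap \cite{Paul} as $\omega$ approaches the spike. So this bound is also optimal.

\begin{proof}
On the space $\mathcal H$ built from $\mu_0=\mu_0^N$, put
\[
b_u=a^{1/2}(1+\sqrt u\,\ell)(1+\sqrt u\,\ell^*)a^{1/2},\qquad 0\le u\le t .
\]
The middle product has the Marchenko--Pastur law of ratio $u$ and is free from $a$. As before, $\tau$ is a faithful trace on the algebra generated by $a$ and $b_u$.

For $u\le t$ we have $\psi_u(\omega)/\omega\ge\psi_u'(\omega)>0$. By Silverstein and Choi \cite{SC}, $\psi_u(\omega)\notin\spec b_u$ whenever $\omega>0$, $\omega\notin\supp\mu_0$ and $\psi_u'(\omega)>0$. At such a point, the formula of Ledoit and P\'ech\'e \cite{LP} reads
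\[
\tau\big(f(a)(\psi_u(\omega)-b_u)^{-1}\big)=\frac{\omega}{\psi_u(\omega)}\int\frac{f(\xi)\,\mu_0(d\xi)}{\omega-\xi}.
\]

If the population covariance is $OAO^T$ with $O$ Haar distributed, the law of $O$ given $M$ has density proportional to $\exp(-\frac n2\Tr OA^{-1}O^TM)$. This is the law of Lemma \ref{loop}, with $-A^{-1}$ in place of $A$. The proof of Lemma \ref{extract}, applied to sample covariance matrices of limiting ratio $u$, therefore shows that $\omega^{-1}-a^{-1}$ and $b_u-\psi_u(\omega)$ satisfy the assumptions of Proposition \ref{abstract}. The quantity maximized there is
\[
\frac{u\,\omega^2}{\psi_u(\omega)}\int\frac{\xi\,\mu_0(d\xi)}{(\omega-\xi)^2}=1-\frac{\omega\,\psi_u'(\omega)}{\psi_u(\omega)}.
\]
It increases with $u$, because $\psi_u(\omega)$ is positive and affine in $u$. This proves the bound in the free model.

Since $\psi_t'\ge1/(2C)$ on a neighbourhood of $\omega$ of fixed size, $\psi_t(\omega)$ stays away from $\spec b_t$. Write $X/\sqrt{N+n}$ as an off-diagonal block of a GOE matrix of size $N+n$. Then $M$, padded with zeros, is a polynomial in this matrix and in bounded deterministic matrices. The corresponding corner of the free model has the law of $(a,b_t)$. Proposition \ref{strong} thus gives \eqref{transfer} with $y=\psi_t(\omega)$, and we conclude as in Theorem \ref{main}.
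\end{proof}

\end{document}
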